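# The Cost of Revising Meanings: A Trichotomy for Finite Background Worlds

Claude

*Autonomous unpublished manuscript*

**Abstract**

In Agostini's paradigm of meaning negotiation, an agent must find every finite part of its partner's speech satisfiable in its own background world, and may change the witnessing interpretation at each stage. We ask how often the meaning of a variable *has* to change. We answer this for every world consisting of finitely many finite structures in a finite relational vocabulary, with atomic formulas or literals as data. Suppose the listener may toss coins on which the data do not depend. Then the optimal worst-case expected number of changes of one variable among $n$ is bounded, or lies between $\Omega(\log n)$ and $O(\log^7 n)$, or is $\Theta(n)$. The dividing lines are width 1 and bounded width of the associated constraint satisfaction problems. Without coins, bounded width separates $O(m^{3/2})$ from $\Theta(m^2)$ changes in total on $m$ formulas.

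## 1 Introduction

A listener who hears a description one piece at a time has to guess what the words refer to, and later pieces may refute the guess. Agostini [Ago02] builds a paradigm of coordination on this situation. Each agent owns a class of structures, its *background world*, and utters literals of a common first-order language. For *m-coordination*, each finite part of what one agent says, after finitely many false starts, must be satisfiable in the other's world. Agostini calls the witnessing structures a *partial equilibrium* and points out that they depend on the stage. Nothing limits this dependence. The listener may reinterpret every variable after every utterance.

In this paper we ask how much reinterpretation is necessary. For finite worlds and randomized listeners there are three cases (Theorem (5)). They are decided by the constraint satisfaction problems of the maximal structures in the world.

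| The maximal structures | Expected revisions of one variable among $n$ |
|---|---|
| all have width 1 | $O(1)$ |
| all have bounded width, not all width 1 | between $\Omega(\log n)$ and $O(\log^7 n)$ |
| do not all have bounded width | $\Theta(n)$ |

In particular, no finite world has cost near $\sqrt n$. In the language of constraints, the theorem classifies the *recourse* of maintaining an exact solution while constraints arrive, for every finite template. To our knowledge no such classification has appeared. The lower bounds hold whatever the listener's computing power, and we make no claim about running time.

Section 2 describes the question as a game. Section 3 formalizes it and states the main theorem. Sections 4 and 5 prove the lower and upper bounds. Section 6 treats deterministic listeners (Theorem (14)) and two families of infinite worlds, including the linear orders of Agostini's own game (Theorem (15)). Sections 7 and 8 discuss earlier work and what remains open.

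## 2 A Game of Interpretation

The players are the source and the seeker of [Ago02]. The source reveals formulas one at a time, and promises that they are jointly satisfiable in the seeker's world. After each formula the seeker privately chooses a structure from his world, and a referent for each variable mentioned so far, making all the formulas true. Whenever the referent of a variable changes, that variable is charged one unit. The seeker wants every variable's bill to be small.

To illustrate, let his world be one structure with domain $\{0,1\}$.

If the source can state only Horn clauses, the seeker keeps the least solution. A variable can then pass from 0 to 1 but never back.

If she can state $v=w$ and $v\ne w$, she can join two groups of variables in a way he did not expect. He does well to flip the smaller group, and then a variable is flipped at most $\log_2 n$ times.

If she can state parity equations, she can first confine him to an error-correcting code and then reveal a codeword digit by digit. Each wrong guess forces him to change a constant fraction of the variables.

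We shall see that, up to the power of the logarithm, every finite world behaves like one of these.

## 3 The Paradigm

**Note on Notation.** We write $\sigma|_t$ for the first $t$ terms of a sequence $\sigma$, and $\mathrm{var}(\sigma)$ for the variables occurring in it. The $i$th projection of a set $Q$ of tuples is $\pi_iQ$, and $2^P$ is the power set of $P$. Constants in asymptotic notation may depend on the vocabulary and the world.

### 3.1 Interpreters

Fix a finite relational vocabulary with identity $\doteq$. Let $r\ge2$ bound its arities. The set $\Delta$ of *data* is either the set of literals, as in [Ago02], or the set of atomic formulas, a variant proposed there for future work.

(1) DEFINITION: Let $\mathbf B$ be a nonempty class of structures. A finite sequence $\sigma$ over $\Delta$ is *acceptable* if it is satisfiable in a member of $\mathbf B$. An *interpreter* assigns to each acceptable $\sigma$ a structure $\mathcal S_\sigma\in\mathbf B$ and an assignment $h_\sigma$ on $\mathrm{var}(\sigma)$ that satisfies $\sigma$ in $\mathcal S_\sigma$. The *meaning* of $v\in\mathrm{var}(\sigma)$ at $\sigma$ is $\langle\mathcal S_\sigma,h_\sigma(v)\rangle$. We say that $v$ is *revised* at step $t$ if it has different meanings at $\sigma|_{t-1}$ and $\sigma|_t$. The number of such steps is $\mathrm{rev}(\sigma,v)$.

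Thus an interpreter selects one agent's half of a partial equilibrium, with its witnessing assignment, at every stage.

(2) DEFINITION: A *randomized interpreter* is an interpreter drawn at random, independently of the data. Its *cost at $n$* is the supremum of $\mathbb E\,\mathrm{rev}(\sigma,v)$ over all $v$ and all acceptable $\sigma$ with at most $n$ variables.

### 3.2 Templates

(3) DEFINITION: The *template* $\mathcal S^\Delta$ of a structure $\mathcal S$ has the relations of $\mathcal S$ and equality, together with their complements if $\Delta$ is the set of literals. A member $\mathcal S$ of $\mathbf B$, or its template, is *maximal* if for all $\mathcal S'\in\mathbf B$ with a homomorphism $\mathcal S^\Delta\to\mathcal S'^\Delta$ there is a homomorphism back.

Data are then constraints over a template, and satisfying assignments are *solutions*.

We recall some standard notions [FV98, DP99, BK16]. A finite template is a *core* if all its endomorphisms are automorphisms. Each finite template retracts onto a core, and the two satisfy the same sets of constraints.

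A template on $D$ has *width 1* if it has a *set function*. This is a map $\phi$ from the nonempty subsets of $D$ to $D$ such that $(\phi(\pi_1Q),\dots,\phi(\pi_sQ))\in R$ for every relation $R$, of arity $s$, and every nonempty $Q\subseteq R$. A template has *bounded width* if local consistency checking, at some fixed level, decides the satisfiability of its instances. Width 1 implies bounded width, and a template has either property just in case its core does.

We also need *weak Prague instances*. Such an instance has only binary constraints, at most one on each pair of distinct variables, each readable in both directions. Every variable $x$ occurs in a constraint and has a nonempty domain $P_x$, onto which each of its constraints projects. For a walk $p$ from $x$ and $A\subseteq P_x$, let $A+p$ be the image of $A$ under the composite of the constraints along $p$. Let $A-p$ be its image along the reversed walk, when $p$ is closed. For all closed walks $p,q$ at $x$ it is required that

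- $A+p=A$ implies $A-p=A$, and
- $A+p+q=A$ implies $A+p=A$.

The following results are due to Barto and Kozik [BK14], building on [FV98, LZ07] among others. They are stated in [BK16, Theorems 3.3, 3.7 and 5.5].

(4) FACT: Let $\mathcal D$ be a finite core with domain $D$.

a. If $\mathcal D$ has bounded width, its relations are preserved by idempotent operations $f_1,f_2$ satisfying
$$f_1(a,a,b)=f_1(a,b,a)=f_1(b,a,a)=f_2(a,a,a,b)=\dots=f_2(b,a,a,a).$$
Conversely, every finite template preserved by such operations has bounded width.

b. If $\mathcal D$ does not have bounded width, there are a nontrivial finite abelian group $G$, a set $U\subseteq D^e$ and a surjection $\kappa:U\to G$ with the following property. The set $U$, and the preimage of each relation $ax+by+cz=d$ with $a,b,c\in\mathbb Z$ and $d\in G$, are definable by primitive positive formulas over $\mathcal D$ with constants.

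c. Every weak Prague instance over a finite template of bounded width has a solution.

### 3.3 The trichotomy

(5) THEOREM: Let $\mathbf B$ be a nonempty finite set of finite structures.

a. If all maximal templates have width 1, some deterministic interpreter has bounded cost.

b. If all have bounded width but not all have width 1, then every randomized interpreter has cost $\Omega(\log n)$, and some randomized interpreter has cost $O(\log^7 n)$.

c. Otherwise every randomized interpreter has cost $\Omega(n)$, and some randomized interpreter has cost $O(n)$.

With atomic data, every finite constraint satisfaction problem occurs here. With literals the cases can be listed.

(6) COROLLARY: Let $\mathbf B$ be as above, and let the data be literals. Case (a) holds just in case all members have one element. Case (b) holds just in case the largest members have two elements, and their relations and the complements of these are all definable by 2-CNF formulas.

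*Proof:* Homomorphisms of templates are now embeddings, so the largest members are maximal. One-element templates have width 1. Inequality on three or more elements does not have bounded width [FV98]. Inequality on two elements has no set function, and is neither Horn nor dual Horn. Finally, a two-element core has bounded width just in case it is Horn, dual Horn or 2-CNF (see [Sch78, FV98]). ∎

The next lemma reduces the theorem to a single core. The *diagram* of $\mathcal D$ lists all constraints on variables $u_a$ ($a\in D$) that are true under $u_a\mapsto a$.

(7) LEMMA: Let $\mathbf B$ be as in Theorem (5).

a. Let $\mathcal D$ be the core of a maximal template. On data that begin with the diagram of $\mathcal D$ and are satisfiable in $\mathcal D$, any interpreter for $\mathbf B$ yields solutions $g$ in $\mathcal D$ such that $g(v)$ changes only when $v$ is revised.

b. Interpreters for the cores of the maximal templates combine into one for $\mathbf B$. It revises a variable at most $|\mathbf B|$ times more often than they do together.

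*Proof:* (a) Once the diagram is stated, $\mathcal D$ maps to $\mathcal S_\sigma^\Delta$. By maximality, $\mathcal S_\sigma^\Delta$ maps to $\mathcal D$. Fix one such homomorphism for each structure, and compose it with $h_\sigma$.

(b) Every member maps to a maximal one. List the maximal members and follow the first in which the data are satisfiable. This choice changes fewer than $|\mathbf B|$ times. ∎

## 4 Worlds That Force Revisions

In this section $\mathcal D$ is the core of a maximal template. All data begin with its diagram, and $g$ is as in Lemma (7)a. We choose the data at random, independently of the interpreter, and then average.

(8) PROPOSITION: If $\mathcal D$ does not have width 1, every randomized interpreter has cost $\Omega(\log n)$.

Informally, the source holds a knockout tournament among variables. Each round forces a constant fraction of them to be revised, and the seeker cannot tell which will reach the next round.

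*Proof:* A *form* is a pair $(R,Q)$, where $R$ is a relation of $\mathcal D$ and $\emptyset\ne Q\subseteq R$. Its $j$th *place* has *type* $\pi_jQ$. Let $d(P)$ be the number of places of type $P$ in all forms, and let $L=\sum_Pd(P)$. Because equality is a relation, $d(P)\ge1$ for every nonempty $P\subseteq D$.

Start with $M=r^K$ and with $d(P)M$ *live* variables of each type $P$, each introduced by $v\doteq v$. A round with parameter $M$ has two parts.

1. Distribute the live variables among the places of $M$ copies of each form, by a uniformly random bijection that preserves types. State the resulting constraints.
2. Split the copies of each form uniformly at random into $r$ groups of equal size. In each copy of the $j$th group only the variable at place $j$, if there is one, stays live.

The next round has parameter $M/r$. After $K$ rounds, $L$ variables are live.

The data remain satisfiable. Indeed, between rounds they fall into satisfiable parts with disjoint variables, each containing at most one live variable. Moreover, a live variable of type $P$ takes every value in $P$ in some solution of its part. A copy of $(R,Q)$ joins different parts, and every tuple of $Q$ extends to a solution of their union. So these properties persist.

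Consider a round with $M\ge2r|D|$. Let $\phi(P)$ be a most frequent value of $g$ on the live variables of type $P$ at its start. Since $\phi$ is not a set function, some form $(R,Q)$ has $(\phi(\pi_jQ))_j\notin R$. A given copy of this form is filled by variables with exactly these values with probability at least
$$(1/|D|-r/M)^r\ge(2|D|)^{-r}.$$
One of those variables must then be revised. So at least $(2|D|)^{-r}M$ live variables are revised during the round, in expectation.

Given everything up to the end of part 1, each live variable survives this and all later rounds with probability $1/M$. Hence the round contributes at least $(2|D|)^{-r}$ expected revisions to the $L$ final survivors. A random final survivor is therefore revised $\Omega(K)$ times in expectation, and only $Lr^K+|D|$ variables were used. ∎

(9) PROPOSITION: Suppose $\mathcal D$ does not have bounded width. For every randomized interpreter and all large even $N$, there are acceptable data of length $O(N)$ that cause $\Omega(N^2)$ revisions in expectation. Hence the cost is $\Omega(n)$.

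*Proof:* Take $G,U,\kappa$ from Fact (4)b. We use expander graphs as in [SS96]. For some constant $\delta\in(0,1)$ and all large even $N$, there is a bipartite graph with $N$ left vertices, $N/2$ right vertices and $O(N)$ edges, in which every nonempty set of at most $\delta N$ left vertices contains exactly one neighbour of some right vertex.

Let $C\le G^N$ consist of the vectors that sum to zero on the neighbourhood of every right vertex. Then $|C|\ge|G|^{N/2}$, and distinct members of $C$ differ in more than $\delta N$ coordinates. With auxiliary variables for partial sums, $C$ is defined by $O(N)$ equations in three variables.

Translate equations into data by Fact (4)b. A group variable becomes a block of $e$ variables constrained to lie in $U$. Quantified variables are replaced by fresh ones, and the constant $a$ by $u_a$.

After the diagram, the source introduces $N$ copies of each $u_a$ and declares them equal to $u_a$. She then states the equations of $C$. Finally she picks $c\in C$ uniformly and states $x_1=c_1,\dots,x_N=c_N$ in turn. These data are acceptable and have length $O(N)$.

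For any solution $g$, the map $\alpha:a\mapsto g(u_a)$ is an automorphism of the core $\mathcal D$. Applying $\kappa$ to the blocks of $\alpha^{-1}\circ g$ gives a member of $C$ that agrees with the coordinates revealed so far. Call it the seeker's guess.

Given its predecessors, $c_i$ is uniform on a coset of a subgroup of $G$ that depends only on $i$. The orders of these subgroups have product $|C|$, so at least $N/2$ of them are nontrivial. At each such $i$ the guess is wrong with probability at least $1/2$, and must change.

If $\alpha$ changes too, $N$ copies of some $u_a$ are revised. If not, more than $\delta N$ blocks contain a revised variable. The expected total is at least $\delta N^2/4$. ∎

## 5 Worlds That Allow Few Revisions

The main task is the upper bound in Theorem (5)b. Consider all statements "the value of $x$ lies in $A$", ordered by implication. As data arrive, this preorder only grows. We show that a linear extension of it can be kept nearly still. We then show that, under bounded width, a value for $x$ can be read off from the order of the statements about $x$ alone.

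### 5.1 Rankings

(10) DEFINITION: Let $\le$ be a preorder on $V$, and write $y\sim z$ for $y\le z\le y$. A *ranking* is a map $\ell$ from $V$ to a linear order such that $y\le z$ implies $\ell(y)\le\ell(z)$, and $\ell(y)=\ell(z)$ implies $y\sim z$. Its values are called *labels*.

(11) PROPOSITION: Let $|V|=N\ge2$. There is a randomized online rule that, shown preorders ${\le_0}\subseteq{\le_1}\subseteq\cdots$ on $V$, produces rankings $\ell^0,\ell^1,\dots$ of them into a fixed linear order, with the following property. For each fixed sequence and each $z\in V$, the label of $z$ changes $O(\log^7N)$ times in expectation.

The label of $z$ will record a random element below $z$ at each of $O(\log N)$ scales. A convex potential ensures that the distributions of these elements move little.

*Proof:* Ignoring repetitions, the last preorder has an index $T<N^2$. Put
$$k=\lceil5\log_2N\rceil,\qquad J=\lfloor2\log_2N\rfloor+1,\qquad\varepsilon=1/(6J),\qquad\psi(a)=a+a^2.$$
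An interval $[s,t]\subseteq[0,T]$ is *dyadic* if $t-s$ is a power of 2 that divides $s$. There are at most $J$ dyadic lengths, and every interval with integer endpoints splits into at most $2J$ dyadic ones.

The rule uses weights $1=w_0(z)\le w_1(z)\le\cdots$, where $w_t$ depends only on $\le_0,\dots,\le_t$. Write $|w_t|=\sum_zw_t(z)$, and let $q_t(z)$ be the probability that $\ell^t(z)\ne\ell^{t-1}(z)$. For any such weights we shall obtain
$$\sum_{t=1}^T\sum_zw_t(z)q_t(z)\le K|w_T|,\tag{$*$}$$
where $K\ge1$ depends only on $N$ and is $O(\log^6N)$. The weights are chosen in Step 6.

*Step 1: the potential.* Let $C_t$ be the convex set of maps $p:V\to[0,1]$ that are monotone for $\le_t$. For $0\le i\le k$ define
$$\Lambda^t_{i,z}(p)=\ln\sum_{y\le_tz}\exp\big(2^i(p(y)-p(z))\big),\qquad F_t(p)=\sum_{z,i}w_t(z)\,\psi\big(\Lambda^t_{i,z}(p)\big).$$
Each $\Lambda^t_{i,z}$ is convex and nonnegative, and is at most $\ln N$ on $C_t$. Choose a minimizer $p_t$ of $F_t$ on $C_t$ by a fixed rule, and let $\tau_t=F_t(p_t)$. Then $0\le\tau_t=O(\log^3N)\,|w_t|$.

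Let $a^t_{i,z}=\Lambda^t_{i,z}(p_t)$. Define a probability distribution on $\{y:y\le_tz\}$ by
$$\mu^t_{i,z}(y)=\exp\big(2^i(p_t(y)-p_t(z))-a^t_{i,z}\big).$$
Write $H(\mu,\nu)=\sum_y(\sqrt{\mu(y)}-\sqrt{\nu(y)})^2$, and recall that $H(\mu,\nu)\le\mathrm{KL}(\mu\|\nu)$. For $s\le t$ put
$$e_{i,z}(s,t)=H(\mu^s_{i,z},\mu^t_{i,z})+(a^t_{i,z}-a^s_{i,z})^2.$$
We claim that
$$\sum_{z,i}w_s(z)\,e_{i,z}(s,t)\le\tau_t-\tau_s.\tag{E}$$

To see this, let
$$d_{i,z}(y)=2^i\big[(p_t(y)-p_t(z))-(p_s(y)-p_s(z))\big].$$
Dropping subscripts, for $y\le_sz$ we have
$$\ln\big(\mu^t(y)/\mu^s(y)\big)=d(y)-(a^t-a^s).\tag{L}$$
Averaging over $\mu^s$ gives $a^t-a^s=\bar d+\mathrm{KL}(\mu^s\|\mu^t)$, where $\bar d$ is the mean of $d$. Since $\psi'(a^s)\ge1$,
$$\psi(a^t)-\psi(a^s)=\psi'(a^s)(a^t-a^s)+(a^t-a^s)^2\ge\psi'(a^s)\bar d+e(s,t).$$
Multiply by $w_s(z)$ and sum. The left side is at most $\tau_t-\tau_s$, because $w_s\le w_t$. The terms with $\bar d$ sum to the derivative of $F_s$ at $p_s$ in the direction $p_t-p_s$. This is nonnegative, because $p_t\in C_t\subseteq C_s$. So (E) holds, and in particular $\tau_t$ is nondecreasing.

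*Step 2: little mass drifts.* Let $X=X_{i,z}(s,t)=\{y:|d_{i,z}(y)|>\varepsilon\}$. Then
$$\mu^s(X)\le64\,\varepsilon^{-2}e(s,t).$$
This is trivial if $|a^t-a^s|>\varepsilon/2$. Otherwise (L) gives $|\sqrt{\mu^t(y)/\mu^s(y)}-1|\ge\varepsilon/8$ for all $y\in X$ with $y\le_sz$, and the bound follows from the definition of $H$.

Also $\mu^u(X)\le2\mu^s(X)+2H(\mu^s,\mu^u)$. By (E), for $s\le u\le t$,
$$\sum_{z,i}w_s(z)\,\mu^u_{i,z}\big(X_{i,z}(s,t)\big)\le130\,\varepsilon^{-2}(\tau_t-\tau_s).\tag{D}$$

*Step 3: the finest scale separates.* We claim that
$$\sum_zw_t(z)\,\mu^t_{k,z}(\{y:y\not\sim_tz\})=O(N^{-2})\,|w_t|.\tag{S}$$
Let $m_z$ be the size of the $\sim_t$-class of $z$. Compare $p_t$ with $p'=(1-N^{-3})p_t+N^{-3}\rho\in C_t$, where $\rho(z)=|\{y:y\le_tz\}|/N$.

For $i<k$, convexity gives $\psi(\Lambda^t_{i,z}(p'))\le\psi(a^t_{i,z})+N^{-3}\psi(\ln N)$. If $y$ is strictly below $z$, then $2^k(p'(z)-p'(y))\ge N$. Hence $\Lambda^t_{k,z}(p')\le\ln m_z+Ne^{-N}$. From $F_t(p_t)\le F_t(p')$ we get
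$$\sum_zw_t(z)\big[\psi(a^t_{k,z})-\psi(\ln m_z)\big]=O(N^{-2})\,|w_t|.$$
The mass in (S) is $1-m_z\exp(-a^t_{k,z})$. It is at most $a^t_{k,z}-\ln m_z$, which is at most the bracket. This proves (S).

*Step 4: the labels.* For $1\le i\le k$ and $c,y\in V$, let
$$g^t_i(c,y)=2^i(p_t(y)-p_t(c)).$$
We keep a stored value $G^t_i(c,y)$, initially $g^0_i(c,y)$. At time $t$ it is *refreshed* to $g^t_i(c,y)$ if $|g^t_i(c,y)-g^s_i(c,y)|>3\varepsilon$ for some dyadic interval $[s,t]$. Otherwise it is left alone. Splitting the time since the last refresh into dyadic intervals shows that
$$|G^t_i(c,y)-g^t_i(c,y)|\le2J\cdot3\varepsilon=1.$$
Put $G^t_0=0$.

Draw independent standard Gumbel variables $\gamma_{i,y}$ once and for all. Recall that, for fixed reals $x_y$, the maximum of $x_y+\gamma_{i,y}$ is attained at $y$ with probability proportional to $\exp(x_y)$.

Order $V$ arbitrarily, and let $c^t_{-1}(z)$ be a dummy. For $i=0,\dots,k$, let $\ell^t_i(z)$ be the lexicographically greatest of the pairs
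$$\big(G^t_i(c^t_{i-1}(z),y)+\gamma_{i,y},\ y\big)\qquad(y\le_tz),$$
and let $c^t_i(z)$ be its second component. Let $b^t(z)=0$ if $c^t_k(z)\sim_tz$. Otherwise let $b^t(z)\ge1$ be the position of the class of $z$ in a fixed linear extension of $\le_t$. The label of $z$ is
$$\ell^t(z)=(\ell^t_0(z),\dots,\ell^t_k(z),b^t(z)),$$
and labels are compared lexicographically.

This is always a ranking. Let $y\le_tz$. If the labels first differ at some $i\le k$, then the same scores are maximized there, over a larger set for $z$. If they agree up to $k$, then $y$ and $z$ have a common $c_k\le_ty\le_tz$. So $b^t(z)=0$ implies $b^t(y)=0$, and in all cases $b^t(y)\le b^t(z)$. Finally, equal labels imply equivalence, whether the last coordinate is zero or not.

Given the Gumbel variables of earlier scales, the stored value for $y$ at scale $i$ is within 1 of $2^ip_t(y)$ plus a term independent of $y$. Therefore, for all $Y\subseteq V$,
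$$\Pr[c^t_i(z)\in Y]\le8\,\mu^t_{i,z}(Y).\tag{P}$$

*Step 5: counting changes.* If $\ell^t(z)\ne\ell^{t-1}(z)$, then one of the following holds.

1. $c^t_i(z)\not\le_{t-1}z$ for some $i$.
2. $c^u_i(z)\in X_{i,z}(s,t)$ for some $i$, some $u\in\{t-1,t\}$ and some dyadic $[s,t]$.
3. $c^u_k(z)\not\sim_uz$ for some $u\in\{t-1,t\}$.

If only the last coordinate changes, we have event 3. Otherwise let $i$ be the first coordinate that changes, and suppose that event 1 fails. The element $c=c_{i-1}(z)$ is the same at both times, and both winners at scale $i$ are candidates at both times. So $i\ge1$, and $G_i(c,y)$ was refreshed for one of the two winners $y$, on account of some $[s,t]$. For this interval,
$$g^t_i(c,y)-g^s_i(c,y)=d_{i,z}(y)-2d_{i-1,z}(c).$$
Hence $y\in X_{i,z}(s,t)$ or $c\in X_{i-1,z}(s,t)$, which is event 2.

We now sum the probabilities over $z$, using (P).

- Elements that are newly below $z$ have total $\mu^t$-mass at most $H(\mu^{t-1},\mu^t)$. By (E), event 1 contributes at most $8(\tau_t-\tau_{t-1})$ under the weights $w_{t-1}$.
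- By (D), event 2 for a given $[s,t]$ contributes $O(\varepsilon^{-2})(\tau_t-\tau_s)$ under the weights $w_s$.
- By (S), event 3 contributes $O(N^{-2})|w_t|$ under the weights $w_{t-1}$.

Replacing $w_s$ by $w_t$ in such a sum adds at most $|w_t|-|w_s|$, since probabilities are at most 1. The sums over dyadic intervals of any one length telescope. The total is
$$O\big(J\varepsilon^{-2}\tau_T+J|w_T|\big)=O(\log^6N)\,|w_T|,$$
which proves $(*)$.

*Step 6: the weights.* Let $w_0=w_1=1$ and
$$w_{t+1}(z)=w_t(z)\big(1+q_t(z)/(2K)\big).$$
This is allowed, since $q_t$ is determined by $\le_0,\dots,\le_t$. By $(*)$ we have $|w_{T+1}|\le N+|w_{T+1}|/2$, so $w_{T+1}(z)\le2N$. Since $1+x\ge2^x$ on $[0,1]$, it follows that
$$\sum_tq_t(z)\le2K\log_2(2N)=O(\log^7N).\qquad∎$$

### 5.2 From rankings to meanings

Let $\mathcal D$ be a core of bounded width, with operations $f_1,f_2$ as in Fact (4)a. Call a subset of a power of $D$ *closed* if it is nonempty and preserved by $f_1,f_2$ acting coordinatewise. Projections of nonempty solution sets are closed. For $Q\subseteq D^r$ and $A\subseteq\pi_iQ$, write $Q_{i,A}=\{q\in Q:q_i\in A\}$.

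The next lemma is a version of Brady's rounding of "vague solutions" [Bra22, §3.15.1], and the use of Ramsey's theorem is his. We derive the form we need from Fact (4).

(12) LEMMA: There is a map $\phi$ that assigns an element of $P$ to each closed $P\subseteq D$ and each linear order $\prec$ on $2^P$ extending inclusion, with the following property. Let $Q\subseteq D^r$ be closed, and let $<$ be a linear order on the family of all sets $Q_{i,A}$ that extends inclusion. Put $A\prec_iB$ iff $Q_{i,A}<Q_{i,B}$. Then
$$\big(\phi(\pi_1Q,\prec_1),\dots,\phi(\pi_rQ,\prec_r)\big)\in Q.$$

*Proof:* Let $M$ be large. A *grading* of a set $P$ is an injection $\lambda:2^P\to\{1,\dots,M\}$ that increases with inclusion.

We build an instance with two sorts of variables. The first sort are the pairs $(P,\nu)$, with $P\subseteq D$ closed and $\nu$ a grading of $P$. The second sort are the pairs $(Q,\lambda)$, with $Q\subseteq D^r$ closed and $\lambda$ a grading of $Q$. Their domains are $P$ and $Q$.

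For each $i$, join $(Q,\lambda)$ to $(\pi_iQ,\lambda_i)$ by the graph of the $i$th projection, where $\lambda_i(A)=\lambda(Q_{i,A})$. If $i$ and $j$ give the same variable, then $Q_{i,A}=Q_{j,A}$ for all $A$ by injectivity, so they give the same constraint. Every $(P,\nu)$ occurs in a constraint, as we see by taking $Q$ to be the diagonal of $P$.

Identify $D$ with the diagonal of $D^r$. All constraints are then binary relations on $D^r$ preserved by $f_1,f_2$. By Fact (4)a they form a template of bounded width.

Follow a subset along a step of a walk, and measure it at each variable by that variable's grading. A step from the first sort to the second takes a preimage. It preserves the grade, and the reverse step undoes it. A step from the second sort to the first takes an image. It cannot lower the grade, and it preserves the grade only if the set is the full preimage of its image. In that case the reverse step undoes it too.

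So if $A+p=A$, every step preserves the grade, and $A-p=A$. If $A+p+q=A$, then $A$ and $A+p$ have the same grade at the same variable, so they are equal. The instance is therefore weak Prague, and has a solution $s$ by Fact (4)c.

Given $(P,\prec)$, each set $Y\subseteq\{1,\dots,M\}$ of size $2^{|P|}$ is the range of a unique grading $\nu$ that induces $\prec$. Colour $Y$ by $s(P,\nu)$. The number of these colourings, and of colours, does not depend on $M$. By Ramsey's theorem, for large $M$ some set $Z$ of size $2^{|D|^r}$ is homogeneous for all of them. Let $\phi(P,\prec)$ be the colour on $Z$.

Given $Q$ and $<$, extend $<$ to a linear order on $2^Q$ that extends inclusion. This is possible because a linear extension of a subposet extends to the whole poset. Realize this order by a grading $\lambda$ with range in $Z$. Then $s(Q,\lambda)\in Q$, and its $i$th coordinate is $s(\pi_iQ,\lambda_i)=\phi(\pi_iQ,\prec_i)$. ∎

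For data with at most $n$ variables, number the variables in order of appearance. Let $\mathrm{Sol}_t\subseteq D^n$ be the set of solutions of the first $t$ constraints, and let $P^t_x$ be its projection to $x$.

(13) LEMMA: Such data determine, online, a growing sequence of preorders on $V=\{1,\dots,n\}\times2^D$. After $m$ constraints, $O(m)$ generating pairs have been added in all. Any online choice of rankings yields an interpreter for $\mathcal D$ that revises $x$ only when $P^t_x$ shrinks or the label of some $(x,A)$ changes.

*Proof:* Let $E_t(x,A)=\{s\in\mathrm{Sol}_t:s(x)\in A\}$. Let $\le_t$ be generated by the pairs $(x,A)\le(y,B)$ such that $E_t(x,A)\subseteq E_t(y,B)$ and $x,y$, possibly equal, occur together in one of the first $t$ constraints. These pairs persist as $t$ grows, and each constraint accounts for at most $r^24^{|D|}$ of them.

For statements about the variables of one constraint, $\le_t$ is exactly inclusion of the sets $E_t$. A ranking therefore gives equal labels to equal sets, distinct labels to distinct sets, and respects inclusion. In particular, the labels of the pairs $(x,A)$ with $A\subseteq P^t_x$ define a linear order $\prec_x$ on $2^{P^t_x}$. Put
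$$h(x)=\phi(P^t_x,\prec_x).$$

To check a constraint, pad its list of variables to length $r$ by repetition, and let $Q$ be the projection of $\mathrm{Sol}_t$ to this list. The ranking orders the sets $Q_{i,A}$ as Lemma (12) requires. So the values of $h$ form a tuple of $Q$, and they satisfy the constraint. ∎

### 5.3 Conclusion of the proof

*Proof of Theorem (5):* The lower bounds are Propositions (8) and (9). By Lemma (7)b, it suffices to prove the upper bounds for a single core $\mathcal D$.

(a) Let $\phi$ be a set function, and put $h(x)=\phi(P^t_x)$. This satisfies each constraint: take $Q$ to be the projection of $\mathrm{Sol}_t$ to its variables. Each $P^t_x$ shrinks fewer than $|D|$ times.

(b) For a known bound $n$, Proposition (11) and Lemma (13) give cost $O(\log^7n)$. In general, follow the interpreter for the least bound $2^{2^j}$ that accommodates the variables seen so far, run on all the data from the start. A change of bound costs one revision per variable. The costs for successive bounds form a geometric series with sum $O(\log^7n)$.

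(c) For a known bound $n$, order $D^n$ uniformly at random and hold the first solution in this order. When the number of solutions falls from $a$ to $b$, the assignment changes with probability $(a-b)/a\le\ln(a/b)$. The expected number of changes is thus at most $n\ln|D|$. For unknown $n$, use the bounds $2^j$ as in (b). ∎

In other words, either a finite world lets every meaning be revised only polylogarithmically often in expectation, or some data force a linear number of revisions on the average variable.

## 6 Deterministic Interpreters and Infinite Worlds

The agents of [Ago02] toss no coins. For them we count all revisions against the length of the data. Bounded width is again the line between subquadratic and quadratic.

(14) THEOREM: Let $\mathbf B$ be a nonempty finite set of finite structures. If all maximal templates have bounded width, some deterministic interpreter makes $O(m^{3/2})$ revisions in total on acceptable data of length $m$. Otherwise the optimal worst-case total is $\Theta(m^2)$.

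*Proof:* The second claim follows from Proposition (9), since there are at most $rm$ variables to revise at each step.

For the first claim, we maintain a ranking of $N$ elements into $\mathbb Q$ with at most $2N\sqrt M$ label changes while $M$ generating pairs are added. The method is the balanced two-way search of [HKM+12].

Suppose $u\le v$ is added. If $\ell(u)\le\ell(v)$, do nothing. Otherwise let $A=\{a:a\le u\}$ and $B=\{b:v\le b\}$ in the old preorder. Let $\theta$ be the least label such that
$$|\{b\in B:\ell(b)\le\theta\}|\ge|\{a\in A:\ell(a)>\theta\}|.$$
Then $\ell(v)\le\theta\le\ell(u)$. Move $A'=\{a\in A:\ell(a)>\theta\}$ and $B'=\{b\in B:\ell(b)<\theta\}$ to $\theta$. The resulting map is
$$\theta+(\ell-\theta)^+\,\mathbf 1_{V\setminus A}-(\theta-\ell)^+\,\mathbf 1_{V\setminus B}.$$
It is monotone for the old preorder and equals $\theta$ at $u$ and $v$, so it is monotone for the new one. To get a ranking, spread the classes with value $\theta$ over a small interval according to a linear extension, leaving at $\theta$ the class of the elements that were there before. Only $A'\cup B'$ has changed labels.

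All pairs $(a,b)\in A\times B$ with $\ell(a)>\ell(b)$ are newly related. By the choice of $\theta$ there are at least $|A'|^2$ of them, and by its minimality at least $|B'|^2$. At most $N^2$ pairs ever become related, so the Cauchy–Schwarz inequality gives the bound $2N\sqrt M$.

Now apply Lemma (13) with the bounds $2^j$, and then Lemma (7)b. The total is $O(n\sqrt m)$, where $n\le rm$. ∎

We turn to two families of infinite worlds. The first includes the worlds of linear orders used in [Ago02]. The second has finitely many kinds of objects and infinitely many objects of each kind. For a finite $\mathcal S$, let $\mathcal S\times\mathbb N$ be the structure whose relations hold just in case they hold in $\mathcal S$ of the first coordinates. Let $\mathcal S^\pm$ be the template with the relations of $\mathcal S$, their complements and equality, but without adding inequality.

(15) THEOREM: Let the data be literals and the interpreters randomized.

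a. If $\mathbf B$ is a class of linear orders with an infinite member, the optimal cost lies between $\Omega(\log n)$ and $O(\log^7n)$.

b. For $\mathbf B=\{\mathcal S\times\mathbb N\}$ with $\mathcal S$ finite, the same holds if $\mathcal S^\pm$ has bounded width. Otherwise the optimal cost is $\Theta(n)$.

*Proof:* For the logarithmic lower bound, start with $2^K$ pairs of variables, each pair declared unequal. At level $j$, a *bundle* consists of two classes $X,Y$ of $2^j$ variables each, declared equal within classes and unequal across them. Join the bundles two at a time. For bundles $X,Y$ and $X',Y'$, a fair coin decides between stating $X=X'$, $Y=Y'$ and stating $X=Y'$, $Y=X'$.

The current meaning of $X$ differs from that of $X'$ or from that of $Y'$. So each join causes at least $2^{j-1}$ revisions in expectation. Over $K$ levels, the average variable is revised at least $K/8$ times.

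(a) Write $R$ for the non-strict order. Read $vRw$ as $v\le w$, read $\neg vRw$ as $w\le v$, and read $v\doteq w$ as both. For acceptable data, variables joined by a negative literal are inequivalent in the generated preorder. So any ranking satisfies the data.

With $N$ variables, a run of Proposition (11) uses at most $N^3$ labels. They can be embedded online into a chain of $2^{N^3}$ elements of the infinite member, by placing each new label in the middle of its gap. Unknown $n$ is handled as in Theorem (5)b.

(b) For the first coordinate of a meaning, apply Theorem (5) to $\mathcal S^\pm$ with atomic data, ignoring the inequalities. For the second, use a number naming the variable's class under the stated equalities. When two classes merge, rename the smaller. This adds at most $\log_2n$ revisions per variable, and satisfies all the inequalities.

Conversely, on data without inequalities, the first coordinate of an interpreter for $\mathcal S\times\mathbb N$ is an interpreter for $\mathcal S^\pm$. So the lower bound of Theorem (5)c applies. ∎

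By Corollary (6), a three-element linear order has linear cost on literals, whereas an infinite one has polylogarithmic cost.

## 7 Related Work

The paradigm of [Ago02] belongs to the tradition of learning to coordinate [MO99] and of first-order inquiry [MO98]. It asks whether coordination succeeds in the limit, and does not measure the changes of interpretation along the way.

Changing constraint networks have been studied since [DD88]. For two-colouring, logarithmic bounds and the merging argument of Theorem (15) are familiar from online recolouring [AMPT22, RW24]. The closest general result we know is Barto and Kozik's theorem that bounded width characterizes robust satisfiability, assuming $\mathrm P\ne\mathrm{NP}$ [BK16]. It concerns nearly satisfying assignments of a single instance. Ours concerns exact solutions of a growing instance, and needs no complexity assumption. Our algebraic tools come from their work and from Brady's [Bra22].

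Rankings of acyclic graphs are the subject of incremental topological ordering [HKM+12, BC18, BhK20]. Those algorithms aim at running time, and their guarantees allow polynomially many moves per vertex. We needed a polylogarithmic bound for each individual element, with merging classes, and so proved Proposition (11) in full. Its proof borrows three known devices: Gumbel sampling with shared randomness, lazy updates of the kind used in interior point methods [CLS19], and multiplicative weights [AHK12].

## 8 Summary and Future Work

We have measured how much a partial equilibrium must depend on the stage. For finite worlds and randomized interpreters, a meaning needs boundedly many, polylogarithmically many, or linearly many revisions. Width 1 and bounded width decide which.

We have not determined the power of the logarithm in the middle case, which may depend on the world. Nor have we shown that a deterministic interpreter can achieve polylogarithmic cost for each variable; Theorem (14) gives only a subquadratic total. Finally, Theorem (15) covers just two families of infinite worlds. A classification for $\omega$-categorical worlds would be a natural next step.
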